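\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\KLD}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\TVD}[2]{D_{TV}[#1\,\|\,#2]}
\newcommand{\infD}[2]{D_{\infty}[#1\,\|\,#2]}
\newcommand{\fD}[2]{D_{f}[#1\,\|\,#2]}
\newcommand{\wQ}{\widetilde{Q}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\rvy}{\mathbf{y}}
\newcommand{\rvz}{\mathbf{z}}
\newcommand{\rvh}{\mathbf{h}}
\newcommand{\rva}{\mathbf{a}}
\newcommand{\rvb}{\mathbf{b}}
\newcommand{\rmA}{\mathbf{A}}
\newcommand{\poly}{\mathrm{poly}}
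\newcommand{\cut}{\mathrm{cut}}

\begin{document}
\title{Elementary Proofs for the Sample Complexity of Approximate Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate channel simulation encodes a sample whose law is close to a target $Q$, using a fixed number of proposals from a distribution $P$.
Flamich and Wells proved two main results about it: unless $RP = NP$, no general scheme runs in time polynomial in $\infD{Q}{P}$, and depth-limited A* coding attains total variation error $\epsilon$ at the optimal rate with $2^{(\KLD{Q}{P} + O(1))/\epsilon}$ proposals.
Their proofs import a hardness theorem of Long and Servedio and the analysis of the Poisson functional representation, respectively.
This paper proves both results from scratch.
First, we obtain the hardness theorem by a short reduction from exact \textsc{Max-Cut}.
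We then derive both the error and the rate of depth-limited A* coding from one inequality about finitely many independent pairs, with no point process theory.
The argument also gives better constants: $2^{1 + \KLD{Q}{P}/\epsilon}$ proposals suffice.
\end{abstract}

\section{Introduction}
\noindent
In one-shot channel simulation, Alice observes the second half of a pair $\rvx, \rvy \sim P_{\rvx,\rvy}$ and wants Bob to hold a draw from $Q = P_{\rvx \mid \rvy}$.
The two share i.i.d.\ proposals $X_1, X_2, \ldots$ from $P = P_\rvx$, so she can simply pick one and transmit its index $N$.
If she may inspect only the first $k$ proposals, the law $\wQ$ of $X_N$ will generally differ from $Q$.
One then asks how large $k$ must be, and how many bits $N$ costs.

Flamich and Wells \cite{fw} gave a negative and a positive answer.
Their hardness theorem \cite[Theorem IV.1]{fw}, which extends work of Agustsson and Theis \cite{at}, says that error $1/12$ is out of reach in time $\poly(\infD{Q}{P})$ unless $RP = NP$.
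Their achievability result \cite[Eqs.\ (15), (16)]{fw}, which improves on Block and Polyanskiy \cite{bp}, says that depth-limited A* coding \cite{astar} with budget
\begin{align}
k = 2^{(\KLD{Q}{P} + c)/\epsilon}, \qquad c = e^{-1}\log_2 e + 1,
\label{eq:fw_budget}
\end{align}
has $\TVD{\wQ}{Q} \leq \epsilon$, and that with $I = \mathbb{I}[\rvx\,;\rvy]$,
\begin{align}
\Ent[N] < I + \log_2(I + 1) + 4.
\label{eq:fw_rate}
\end{align}

\textit{Contributions.}
Our aim is to prove both results at full strength with as little machinery as possible.
\begin{enumerate}
\item We prove the hardness theorem using only the NP-completeness of \textsc{Max-Cut} (Theorem~\ref{thm:hard}).
The reduction also works with any error below $1$ in place of $1/12$.
\item We prove one elementary inequality (Lemma~\ref{lem:key}) and read off \eqref{eq:fw_budget} from it, with $c$ lowered to $\epsilon$ (Theorem~\ref{thm:tv}).
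\item We read off \eqref{eq:fw_rate} from the same inequality, with $4$ lowered to $3$ (Theorem~\ref{thm:rate}).
\end{enumerate}
The appendix recovers the $f$-divergence bound of \cite{fw} as well.

\section{Background}
\noindent
\textit{Notation.}
We write $a \wedge b = \min\{a,b\}$ and $a_+ = \max\{a, 0\}$.
Throughout, $Q \ll P$ are probability measures on a Polish space $\Omega$, with a finite version $r$ of $dQ/dP$.
We fix $Z \sim Q$ and set $R = r(Z)$.
Then $R > 0$ almost surely and
\begin{align}
\Exp[1/R] = P(r > 0) \leq 1.
\label{eq:inverse}
\end{align}
The divergences we need are $\KLD{Q}{P} = \Exp[\log_2 R]$, $\infD{Q}{P} = \log_2 \operatorname{ess\,sup}_P r$ and
\begin{align*}
\TVD{\wQ}{Q} = \sup_A \big(Q(A) - \wQ(A)\big).
\end{align*}
No absolute value is needed here, as we may complement $A$.

\textit{Depth-limited A* coding.}
We use the following form of \cite[Algorithm 1]{fw}.
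\begin{definition}[Depth-limited A* coding]
\label{def:astar}
Let $X_1, X_2, \ldots$ be i.i.d.\ with law $P$.
Independently, let $T_1 < T_2 < \cdots$ be the partial sums of i.i.d.\ standard exponential variables.
Given a budget $k \geq 1$, the algorithm returns the first index $N \leq k$ that maximises $r(X_i)/T_i$ over $i \leq k$, together with $X_N$.
We denote the law of $X_N$ by $\wQ$.
\end{definition}
The truncated Gumbel variables of \cite{fw} are $G_i = -\ln T_i$.
Rescaling $r$ leaves $N$ unchanged, so an unnormalised density ratio is enough to run the algorithm.

\section{Why look for new proofs?}
\noindent
The arguments in \cite{fw} are brief because each hands its main step to an earlier theorem.
Here we describe those steps and say where the ingredients of our replacements come from.

\textit{Hardness.}
Flamich and Wells convert a fast sampler into a Boolean circuit and apply a theorem of Long and Servedio \cite[Theorem 13]{ls}.
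The hardness results of \cite{ls} are built on the inapproximability of the cut norm \cite{an}, and hence on the PCP theorem.
No inapproximability is needed, because at low temperature a single sample is an \emph{exact} optimum.
This principle is classical; Jerrum and Sinclair \cite{js} use it with \textsc{Max-Cut} for the Ising partition function.
Expressing interactions through hidden units is also standard, see e.g.\ \cite{bkmm}.
Section~\ref{sec:hard} combines the two.

\textit{Achievability.}
Flamich and Wells compare the algorithm with its infinite-depth version.
They cite the facts that this version is exact \cite{maddison,leg} and that its index has expected logarithm at most $\KLD{Q}{P} + c$ \cite{leg}.
The shortest proofs of these facts that we know are in \cite{la,li} and, for finite $\Omega$, in Yehudayoff's recent note \cite{yehudayoff}.
They mark an infinite Poisson process, map it to a second one, and use the conditional law of that process given its first point.
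We instead analyse the $k$ proposals that the algorithm actually sees, and never construct an exact sampler.

To do so, we view the algorithm as a sorted form of the \emph{uniform race} of Shin, Pang and Jun \cite{spj}.
They study this race as a sampler, find the law of the winner given its score, and bound the error by comparison with a clipped rejection sampler.
Lemma~\ref{lem:key} is a one-sided relative of their Proposition~1.
Its point is to replace the exact law by one built from two \emph{independent} variables, which removes the clipping and the comparison, and also controls the codelength.
Coding a rank after sorting appears in \cite{ty}, and for the uniform variables of rejection sampling in \cite[Appendix A.4]{thesis} and \cite{pk}; the link between sorted uniforms and A* sampling is noted in \cite{thesis}.

\section{Bypassing a result of Long and Servedio}
\label{sec:hard}
\noindent
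We first recall the targets for which hardness is claimed.
\begin{definition}[Restricted Boltzmann machine]
An RBM of size $M$ has parameters $\rva, \rvb \in \mathbb{R}^M$ and $\rmA \in \mathbb{R}^{M \times M}$.
It is the law $Q$ on $\{0,1\}^M$ with masses
\begin{align}
q(\rvz) \propto \sum_{\rvh \in \{0,1\}^M} \exp\big(\rva^\top \rvz + \rvh^\top \rmA \rvz + \rvb^\top \rvh\big).
\label{eq:rbm}
\end{align}
\end{definition}
For a graph and a binary labelling $\rvz$ of its vertices, let $\cut(\rvz)$ count the edges $\{u,v\}$ with $z_u \neq z_v$.
The only result we import in this paper is that \textsc{Max-Cut} is NP-complete \cite{gjs}: given a simple graph and an integer $t$, decide whether $\cut(\rvz) \geq t$ for some $\rvz$.

\begin{theorem}[{\cite[Theorem IV.1]{fw}}]
\label{thm:hard}
Let $P$ be uniform on $\{0,1\}^M$.
Suppose that some algorithm, given the parameters of any RBM $Q$ of any size $M$ and a supply of i.i.d.\ samples from $P$, runs in time $\poly(\infD{Q}{P})$ and returns a sample whose law is within $1/12$ of $Q$ in total variation.
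Then $RP = NP$.
\end{theorem}
\begin{proof}
Since $r = 2^M q \leq 2^M$, we have $\infD{Q}{P} \leq M$.
Thus the algorithm needs only $\poly(M)$ steps and fair coin tosses.

Take a graph with vertices $1, \ldots, n$, where $n \geq 2$, and $m$ edges.
Put $M = n + 2m$, $\beta = 2M + 2$ and $\rva = \rvb = 0$.
For each edge $\{u,v\}$, give $\rmA$ the two rows $\pm\beta(\mathbf{e}_u - \mathbf{e}_v)^\top$, where $\mathbf{e}_u$ is the $u$th unit vector, and let its other $n$ rows be zero.
The sum in \eqref{eq:rbm} factorises over the rows, so
\begin{align*}
q(\rvz) \propto \prod_{\text{edges } \{u,v\}} \big(1 + e^{\beta(z_u - z_v)}\big)\big(1 + e^{\beta(z_v - z_u)}\big).
\end{align*}
An uncut edge contributes $4$ and a cut edge $2 + e^\beta + e^{-\beta}$.
Reading the first $n$ coordinates of $\rvz$ as a labelling, we get
\begin{align*}
q(\rvz) \propto \rho^{\cut(\rvz)}, \qquad \rho = \frac{2 + e^\beta + e^{-\beta}}{4} \geq 4^M.
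\end{align*}
Each $\rvz$ that is not a maximum cut therefore has mass at most $4^{-M}$, and together they have mass at most $2^{-M} \leq 1/4$.
So the algorithm returns a maximum cut with probability at least $3/4 - 1/12 = 2/3$.

Accept if the returned cut has at least $t$ edges.
This never accepts a no-instance and accepts a yes-instance with probability at least $2/3$.
Hence \textsc{Max-Cut} lies in $RP$.
\end{proof}

\begin{remark}
The proof rules out time $\poly(M)$, and it extends to any fixed error $\epsilon < 1$ and to weights in $\{-1,0,1\}$.
Take $\beta = 1$ and repeat each nonzero row $6n$ times, so that $M = n + 12nm$.
The first $n$ coordinates then have law proportional to $\rho^{\cut}$ with $\rho = ((2 + e + e^{-1})/4)^{6n} \geq 4^n$.
One run finds a maximum cut with probability at least $1 - \epsilon - 2^{-n}$, so for large $n$ a constant number of runs suffices.
\end{remark}

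\section{Simplifying the analysis of Flamich and Wells}
\label{sec:tv}
\noindent
\textit{Undoing the sorting.}
The density of $(T_1, \ldots, T_{k+1})$ is $e^{-t_{k+1}}$ on $0 < t_1 < \cdots < t_{k+1}$, which is constant in the first $k$ variables.
Hence $(T_i/T_{k+1})_{i \leq k}$ is distributed as $k$ independent uniform variables in increasing order.
Dividing by $T_{k+1}$ does not affect $N$, so we can realise Definition~\ref{def:astar} as follows.

Draw i.i.d.\ pairs $(Y_i, U_i) \sim P \otimes \mathrm{Unif}(0,1)$ for $i \leq k$.
Let the \emph{winner} $J$ maximise the score $r(Y_i)/U_i$, with ties going to the smaller $U_i$.
After sorting the pairs by $U_i$, their first coordinates are still i.i.d.\ and independent of the second ones.
Thus we may take
\begin{align}
X_N = Y_J, \qquad N = 1 + \#\{i : U_i < U_J\}.
\label{eq:rank}
\end{align}

\textit{The main inequality.}
Let $B$ be independent of $Z$, with density $k(1-b)^{k-1}$ on $(0,1)$.
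Note that $\Prob[B \geq b] = (1-b)_+^k$ for $b \geq 0$, and $\Exp[B] = 1/(k+1)$.

\begin{lemma}
\label{lem:key}
For every measurable $S \subseteq \Omega \times (0,1)$,
\begin{align*}
\Prob[(Y_J, U_J) \in S] \geq \Prob[(Z, RB) \in S].
\end{align*}
\end{lemma}
\begin{proof}
Condition on $(Y_1, U_1) = (x,u)$, where $u < r(x)$.
Each other pair independently matches or beats its score with probability
\begin{align*}
\Prob\left[U_i \leq \frac{u\, r(Y_i)}{r(x)}\right] \leq \frac{u\,\Exp[r(Y_i)]}{r(x)} = \frac{u}{r(x)}.
\end{align*}
So the first pair wins with probability at least $(1 - u/r(x))^{k-1}$.
By symmetry among the $k$ pairs, $\Prob[(Y_J, U_J) \in S]$ is at least
\begin{align*}
\int_\Omega \int_0^{r(x)} \Ind[(x,u) \in S]\; k\left(1 - \frac{u}{r(x)}\right)^{k-1} du \, dP(x).
\end{align*}
Substituting $u = r(x)b$ turns $du\,dP(x)$ into $db\,dQ(x)$, and the integral into $\Prob[(Z, RB) \in S]$.
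\end{proof}

The first coordinate of the winner gives the error bound.

\begin{theorem}
\label{thm:tv}
For every budget $k \geq 2$,
\begin{align}
\TVD{\wQ}{Q} \leq \Exp\big[(1 - 1/R)_+^k\big] \leq \frac{\KLD{Q}{P}}{\log_2 \frac{k+1}{2}}.
\label{eq:tv}
\end{align}
In particular, $\TVD{\wQ}{Q} \leq \epsilon$ whenever
\begin{align}
k \geq \big\lfloor 2^{(\KLD{Q}{P} + \epsilon)/\epsilon} \big\rfloor.
\label{eq:budget}
\end{align}
\end{theorem}
\begin{proof}
Put $V = 1 - 1/R$.
Lemma~\ref{lem:key} with $S = A \times (0,1)$ gives
\begin{align*}
Q(A) - \wQ(A) \leq \Prob[RB \geq 1] = \Exp[V_+^k],
\end{align*}
which is the first inequality.
Next, $\ln R - V = -\ln(1 - V) - V$ is always nonnegative, and for $V \geq 0$ it equals $\sum_{j \geq 2} V^j/j$.
Since $V < 1$, it follows that
\begin{align*}
\ln R - V \geq V_+^k \sum_{j=2}^k \frac{1}{j} \geq V_+^k \ln\frac{k+1}{2}.
\end{align*}
Take expectations, and note that $\Exp[V] \geq 0$ by \eqref{eq:inverse}, to get the second inequality.
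Finally, \eqref{eq:budget} implies that $k \geq 2$ and $\log_2\frac{k+1}{2} > \KLD{Q}{P}/\epsilon$.
\end{proof}

Only $\epsilon < 1$ is of interest, and then $\epsilon < c$, so the budget \eqref{eq:fw_budget} satisfies \eqref{eq:budget} whichever way it is rounded.
Moreover, \eqref{eq:budget} has the form $2^{(\KLD{Q}{P} + o(1))/\epsilon}$ announced in the abstract of \cite{fw}, with a correction term that vanishes as $\epsilon \to 0$.

\section{Approximate Channel Simulation Using the Same Inequality}
\noindent
The second coordinate of the winner gives the codelength.
The Jensen steps below follow the treatment of the infinite-depth sampler in \cite{leg,la}, for which the constant $1$ is known from \cite{li}.
The power-law code is that of Li and El Gamal \cite{leg}.

\begin{theorem}
\label{thm:rate}
For every budget $k \geq 1$,
\begin{align}
\Exp[\log_2 N] \leq \KLD{Q}{P} + 1.
\label{eq:log_index}
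\end{align}
Consequently, if $I = \mathbb{I}[\rvx\,;\rvy] < \infty$ and Alice uses $P = P_\rvx$, $Q = P_{\rvx \mid \rvy}$ and any budget $k(\rvy)$, then
\begin{align}
\Ent[N] < I + \log_2(I + 1) + 3.
\label{eq:rate}
\end{align}
\end{theorem}
\begin{proof}
Condition on $J$, $U_J$ and $Y_1, \ldots, Y_k$.
If $r(Y_J) = 0$, all scores tie and $N = 1$.
Otherwise, losing only tells us that $U_i > U_J\, r(Y_i)/r(Y_J)$.
Each losing $U_i$ is thus a uniform variable conditioned to exceed a threshold, and falls below $U_J$ with probability at most $U_J$.
In both cases \eqref{eq:rank} gives $\Exp[N \mid U_J] \leq 1 + kU_J$.

Lemma~\ref{lem:key} with $S = \Omega \times (0,t]$ gives $\Prob[U_J \leq t] \geq \Prob[RB \leq t]$ for $t < 1$, and this is trivial for $t \geq 1$.
So $RB$ stochastically dominates $U_J$, and
\begin{align*}
\Exp[\log_2 N]
&\leq \Exp[\log_2(1 + kU_J)] \\
&\leq \Exp[\log_2(1 + kBR)] \\
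&\leq \Exp[\log_2(1 + R)] \\
&= \KLD{Q}{P} + \Exp[\log_2(1 + 1/R)] \\
&\leq \KLD{Q}{P} + 1.
\end{align*}
The second line is the domination.
The other three inequalities are Jensen's, combined with the bound on $\Exp[N \mid U_J]$, with $\Exp[kB] \leq 1$ and with \eqref{eq:inverse}, in that order.

Averaging \eqref{eq:log_index} over $\rvy$ gives $\Exp[\log_2 N] \leq I + 1$.
Let $\lambda = 1 + 1/(I+1)$, so that $\sum_{n \geq 1} n^{-\lambda} < 1 + \int_1^\infty t^{-\lambda}dt = I + 2$.
Bounding the entropy by the cross-entropy with the distribution proportional to $n^{-\lambda}$ yields
\begin{align*}
\Ent[N] < \lambda(I + 1) + \log_2(I+2) = I + 2 + \log_2(I + 2).
\end{align*}
As $I + 2 \leq 2(I+1)$, this proves \eqref{eq:rate}.
\end{proof}

\begin{remark}
When $r$ vanishes at all $k$ proposals, the pseudocode in \cite{fw} returns a failure symbol, whereas we return $N = 1$.
Both of their bounds follow under that convention too.
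Theorem~\ref{thm:tv} is unchanged, since in its proof we may intersect $A$ with $\{r > 0\}$, a set of full $Q$-measure.
Flagging a failure adds at most one bit to \eqref{eq:rate}, which gives \eqref{eq:fw_rate}.
\end{remark}

\section{Discussion and Future Work}
\noindent
Each main result of \cite{fw} comes down to one observation.
Sampling is hard because an RBM can concentrate on the maximum cuts of a graph.
Depth-limited A* coding works because a competitor beats a given pair $(x,u)$ with probability at most $u/r(x)$.
We have not tried to optimise the constant in \eqref{eq:rate}.
Sharper rates are now known for exact simulation \cite{li26,fhal}, and we leave open whether Lemma~\ref{lem:key} can deliver them under a fixed budget.

\begin{thebibliography}{99}
\bibitem{fw} G.~Flamich and L.~Wells, ``Some notes on the sample complexity of approximate channel simulation.'' arXiv:2405.04363, 2024.
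\bibitem{at} E.~Agustsson and L.~Theis, ``Universally quantized neural compression,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020.
\bibitem{bp} A.~Block and Y.~Polyanskiy, ``The sample complexity of approximate rejection sampling with applications to smoothed online learning,'' in \emph{Conference on Learning Theory}, pp.~228--273, 2023.
\bibitem{astar} G.~Flamich, S.~Markou, and J.~M. Hern\'andez-Lobato, ``Fast relative entropy coding with A* coding,'' in \emph{International Conference on Machine Learning}, pp.~6548--6577, 2022.
\bibitem{ls} P.~M. Long and R.~A. Servedio, ``Restricted Boltzmann machines are hard to approximately evaluate or simulate,'' in \emph{International Conference on Machine Learning}, pp.~703--710, 2010.
\bibitem{an} N.~Alon and A.~Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM Journal on Computing}, vol.~35, no.~4, pp.~787--803, 2006.
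\bibitem{js} M.~Jerrum and A.~Sinclair, ``Polynomial-time approximation algorithms for the Ising model,'' \emph{SIAM Journal on Computing}, vol.~22, no.~5, pp.~1087--1116, 1993.
\bibitem{bkmm} G.~Bresler, F.~Koehler, A.~Moitra, and E.~Mossel, ``Learning restricted Boltzmann machines via influence maximization.'' arXiv:1805.10262, 2018.
\bibitem{maddison} C.~J. Maddison, ``A Poisson process model for Monte Carlo,'' in \emph{Perturbations, Optimization, and Statistics}, pp.~193--232, MIT Press, 2016.
\bibitem{leg} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.
\bibitem{la} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Transactions on Information Theory}, vol.~67, no.~5, pp.~2624--2651, 2021.
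\bibitem{li} C.~T. Li, ``Pointwise redundancy in one-shot lossy compression via Poisson functional representation.'' arXiv:2401.14805, 2024.
\bibitem{yehudayoff} A.~Yehudayoff, ``A note on shifting distributions via Poisson races.'' arXiv:2608.26996, 2026.
\bibitem{spj} S.~Shin, J.~Pang, and K.-S. Jun, ``Uniform race: Parameter-free approximate rejection sampling.'' arXiv:2609.34639, 2026.
\bibitem{ty} L.~Theis and N.~Yosri, ``Algorithms for the communication of samples,'' in \emph{International Conference on Machine Learning}, 2022.
\bibitem{thesis} G.~Flamich, ``Data compression with relative entropy coding.'' arXiv:2506.16309, 2025.
\bibitem{pk} B.~Phan and A.~Khisti, ``Channel simulation and distributed compression with ensemble rejection sampling.'' arXiv:2510.05552, 2025.
\bibitem{gjs} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoretical Computer Science}, vol.~1, no.~3, pp.~237--267, 1976.
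\bibitem{li26} C.~T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma.'' arXiv:2611.13397, 2026.
\bibitem{fhal} G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding.'' arXiv:2611.20279, 2026.
\end{thebibliography}

\appendices
\section{Sample complexity for general $f$-divergences}
\noindent
Flamich and Wells also give a budget in terms of $\fD{Q}{P} = \Exp_{X \sim P}[f(r(X))]$, for convex $f \geq 0$ with $f(1) = f'(1) = 0$, using a sampler with a truncated target \cite[Eq.\ (13)]{fw}.
We show that the same budget works for Definition~\ref{def:astar} as it stands.
A closely related bound for the uniform race is \cite[Theorem 1]{spj}.

Let $a \geq 1$ satisfy $f'(a) > 0$.
For all $v \geq 0$,
\begin{align*}
(1 - v)_+^k \leq e^{-kv} \leq e^{-k/a} + (1 - av)_+ .
\end{align*}
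The last step holds by monotonicity for $v \geq 1/a$, and for $v \leq 1/a$ because $e^{-kv}$ lies below its chord on $[0, 1/a]$.
Also, $f(t) \geq f'(a)(t - a)_+$, as $f$ is convex and nonnegative.
The proof of the first inequality in \eqref{eq:tv} is valid for all $k \geq 1$, so taking $v = 1/R$ gives
\begin{align*}
\TVD{\wQ}{Q}
&\leq e^{-k/a} + \Exp_{X \sim P}[(r(X) - a)_+] \\
&\leq e^{-k/a} + \frac{\fD{Q}{P}}{f'(a)}.
\end{align*}
For $\gamma \in (0,1)$, the error is therefore at most $\epsilon$ as soon as
\begin{align*}
f'(a) \geq \frac{\fD{Q}{P}}{\gamma\epsilon}
\quad\text{and}\quad
k \geq a \ln\frac{1}{(1-\gamma)\epsilon}.
\end{align*}
Choosing $a = (f')^{-1}(\fD{Q}{P}/(\gamma\epsilon))$ gives the budget of \cite{fw}.

\end{document}
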